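# Optimal Decreasing Steps for the Discretized Ergodic Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X_t)_{t\geqslant0}$ be a stationary ergodic Markov process with $L^2$-generator $A$, observed exactly on a deterministic grid whose steps $\gamma_n$ decrease to zero. Pagès and Rey discretized Bhattacharya's Central Limit Theorem (CLT) for the time average of $Af$, and reached the rate $n^{q/(2q+1)}$ with quadrature weights of order $q$. We ask which step sequences preserve the CLT for all such processes at once, without any mixing assumption. For $f\in\mathcal D(A^{q+1})$, $q\geqslant2$, we give a necessary and sufficient condition, which involves only the stretches where the step is almost constant. For every integer $q\geqslant1$, plain Riemann sums with steps $(\log(n+1))^{-1/(2q+1)}$ satisfy the CLT on $\mathcal D(A^{q+1})$ with rate $\sqrt n/(\log n)^{1/(4q+2)}$. No non-increasing steps and real weights achieve a rate of larger order for all processes. Finally, for $\theta\in(0,1)$, we construct decreasing steps giving the rate $n^{\theta/2}$ whenever $\langle Af,Af-P_tAf\rangle_\nu=o(|\log t|^{-\theta})$ as $t\to0$. This rate is optimal on that class among all deterministic grids with non-negative weights.

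## 1 Introduction

This paper determines how much of the ergodic CLT is lost when a Markov process is observed on a grid with decreasing steps. The continuous time result is due to Bhattacharya [3]. If $(X_t)_{t\geqslant0}$ is stationary and ergodic, with invariant distribution $\nu$, semigroup $(P_t)_{t\geqslant 0}$ and generator $A$, then for every $f\in\mathcal D(A)$,
$$
\frac1{\sqrt T}\int_0^TAf(X_s)\,ds\ \xrightarrow[T\to\infty]{law}\ \mathcal N(0,\sigma^2(f)),\qquad \sigma^2(f)=-2\langle f,Af\rangle_\nu. \tag{1.1}
$$
Neither reversibility nor mixing is required.

The discrete counterparts of the time average are the weighted empirical measures
$$
\nu_n^\eta=\frac1{H_n}\sum_{k=1}^n\eta_k\,\delta_{X_{\Gamma_{k-1}}},\qquad \Gamma_n=\sum_{k=1}^n\gamma_k,\quad H_n=\sum_{k=1}^n\eta_k. \tag{1.2}
$$
Lamberton and Pagès [7] introduced them for the Euler scheme of a diffusion and proved a CLT with rate $n^{1/3}$. For numerical schemes, see also the multilevel acceleration in [10] and the functional CLT in [12].

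Pagès and Rey [11] treat Feller processes, simulated either exactly or by a scheme of weak order $q$. They use weights $\eta$ which extend the trapezoidal and Simpson rules. Under moment and stability assumptions, they obtain the centered Gaussian limit for $\sqrt{\Gamma_n}\,\nu_n^\eta(Af)$ when
$$
\sum_{k=1}^n\gamma_k^{q+1}=o\big(\sqrt{\Gamma_n}\big). \tag{1.3}
$$
At the boundary of this condition, the rate is $n^{q/(2q+1)}$.

Two errors are combined in (1.3): that of the scheme and that of the time quadrature. Exact simulation isolates the second. Its leading term then has mean zero under $\nu$ (for $q=1$ it is $-\frac12A^2f$), so the expansion does not tell whether (1.3) is needed. For reversible processes it is not. Indeed, Altmeyer and Chorowski [1] bound the $L^2$-error on a uniform grid of step $\gamma$ by $C\sqrt{T\gamma}$.¹ We therefore ask the following question.

*At the level of generality of (1.1), which decreasing steps preserve the CLT, and what is the best rate they can give?*

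The obstruction turns out to be aliasing. While the step stays close to a value $\gamma$, an oscillation of frequency $2\pi/\gamma$ looks constant on the grid. Call $J=\{a,\dots,b\}$ a *plateau* if $|J|(\gamma_a-\gamma_b)\leqslant\gamma_b$. For $q\geqslant2$, we prove that the CLT with $\eta=\gamma$ holds for all processes and all $f\in\mathcal D(A^{q+1})$ if and only if
$$
\max_{J\subset\{1,\dots,n\}\text{ plateau}}\ \sum_{k\in J}\gamma_k^{q+1}=O\big(\sqrt{\Gamma_n}\big)
$$
(Theorem 3.1). Trapezoidal or Simpson weights do not relax this condition. It gives back the exponent $q/(2q+1)$ for steps which are constant on dyadic blocks. In contrast, the steps $\gamma_n=n^{-\xi}$ work for every $\xi\in(0,1)$, even on $\mathcal D(A^2)$.

We then optimize over all non-increasing steps and all real weights (Theorem 3.2). For every $q\geqslant1$, the best rate valid for all processes on $\mathcal D(A^{q+1})$ is
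$$
\frac{\sqrt n}{(\log n)^{1/(4q+2)}},\qquad\text{to be compared with}\qquad n^{q/(2q+1)}=\frac{\sqrt n}{n^{1/(4q+2)}} .
$$

Last, we consider test functions close to Bhattacharya's own class. On the whole of $\mathcal D(A)$, no deterministic grid with non-negative weights gives a rate tending to infinity for all processes. A logarithmic modulus of continuity of $Af$ restores a polynomial rate, and we identify this rate exactly (Theorem 4.1).

Several ideas come from elsewhere. It is classical that random sampling times remove aliasing [14] and that random designs integrate rough processes [13]. Here the grid is deterministic and its steps are monotone. Our upper bounds rely on the Kusmin–Landau and van der Corput inequalities [6, 9]. In Section 4, we combine concentration with a net of frequencies, as Broucke and Weishäupl [4] do for independently placed points. Such points do not have monotone gaps, which is why we need a perturbation at all scales. The use of Dirichlet's theorem for a quadrature lower bound appears in Dick, Goda and Suzuki [5].

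All our results concern exact sampling and, as in [11], the marginal at a fixed time of the functional CLT. They do not remove the bias of a numerical scheme.

Section 2 reduces the discretization error to exponential sums. Section 3 contains the criterion, the optimal rate and examples. Section 4 deals with logarithmic regularity.

¹ The preprint version of [1] states this bound for normal generators. We quote it only in the self-adjoint case, since it fails for a rotation sampled at its period.

## 2 Discretization error - A general approach

### 2.1 Presentation of the framework

**Notations.** An *interval* $I=[a,b]$ of indices is a finite set of consecutive integers, and $|I|$ is its cardinality. For a finite measure or an integrable function $m$, we set $\widehat m(\omega)=\int e^{i\omega t}m(dt)$. The letter $C$ denotes constants which do not depend on the index $n$, the frequency $\omega$ or the interval under consideration. Throughout, $q$ is a positive integer.

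**The process.** A Markov process $X$ is *admissible* if it is progressively measurable, stationary and ergodic, and its semigroup is strongly continuous on $L^2(\nu)$. We denote by $A$ its generator on $L^2(\nu)$. For $f\in\mathcal D(A)$, (1.1) holds, and
$$
M_t^f=f(X_t)-f(X_0)-\int_0^tAf(X_s)\,ds
$$
is a martingale with $\mathbb E|M^f_t-M^f_s|^2=\sigma^2(f)|t-s|$ (see [3]).

For real $g\in L^2(\nu)$, Bochner's theorem gives an even finite measure $\mu_g$ with $\widehat{\mu_g}(t)=\langle g,P_{|t|}g\rangle_\nu$. For every compactly supported complex measure $m$ on $\mathbb R_+$,
$$
\mathbb E\Big|\int g(X_t)\,m(dt)\Big|^2=\int|\widehat m|^2\,d\mu_g. \tag{2.1}
$$

**The grid.** A *step sequence* is a deterministic non-increasing sequence $\gamma_n>0$ with $\gamma_n\to0$ and $\Gamma_n\to\infty$. We put $\Gamma_0=0$. For an interval $I$, define
$$
R_I(g)=\sum_{k\in I}\int_{\Gamma_{k-1}}^{\Gamma_k}\big(g(X_{\Gamma_{k-1}})-g(X_t)\big)dt,\qquad r_I(\omega)=\sum_{k\in I}\int_{\Gamma_{k-1}}^{\Gamma_k}\big(e^{i\omega\Gamma_{k-1}}-e^{i\omega t}\big)dt .
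$$
We write $R_n,r_n$ when $I=[1,n]$. By (2.1), $\mathbb E|R_I(g)|^2=\int|r_I|^2d\mu_g$. Note that $|r_I|$ is even. By (1.1),
$$
\mathbb E|R_n(Af)|^2=o(\Gamma_n)\quad\Longrightarrow\quad\sqrt{\Gamma_n}\,\nu_n^\gamma(Af)\xrightarrow{law}\mathcal N(0,\sigma^2(f)). \tag{2.2}
$$

### 2.2 Spectral control

The path $t\mapsto g(X_t)$ need not be differentiable, however smooth $g$ is. The next lemma shows that its martingale part is harmless.

**Lemma 2.1.** *Let $g\in\mathcal D(A^q)$. Then*
$$
\mathbb E|R_n(g)|^2\leqslant\int_{|\omega|\leqslant1}|r_n|^2d\mu_g+2^q\int_{|\omega|>1}\frac{|r_n(\omega)|^2}{\omega^{2q}}\,\mu_{A^qg}(d\omega)+C\sum_{k=1}^n\gamma_k^3 .
$$

*Proof.* Let $u\in\mathcal D(A)$ and $\varphi\in\mathcal C_c^\infty((0,\infty);\mathbb C)$. Integration by parts gives
$$
\int\varphi'(t)u(X_t)\,dt=-\int\varphi(t)Au(X_t)\,dt-\int\varphi\,dM^u .
$$
From (2.1) and Plancherel's identity,
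$$
\int|\widehat\varphi|^2\omega^2d\mu_u\leqslant2\int|\widehat\varphi|^2d\mu_{Au}+\frac{\sigma^2(u)}\pi\int|\widehat\varphi|^2d\omega .
$$
By translation and density, this holds for all Schwartz functions $\varphi$. Hence $\omega^2\mu_u\leqslant2\mu_{Au}+\pi^{-1}\sigma^2(u)\,d\omega$ as measures. Applying this to $u=g,\dots,A^{q-1}g$, we obtain
$$
\mu_g\leqslant2^q\omega^{-2q}\mu_{A^qg}+C\omega^{-2}d\omega\qquad\text{on }\{|\omega|>1\}.
$$
Finally, $r_n(\omega)=-i\omega\,\widehat{s_n}(\omega)$, where $s_n(t)=\Gamma_k-t$ on $[\Gamma_{k-1},\Gamma_k)$ for $k\leqslant n$, and $s_n=0$ elsewhere. Thus $\int|r_n|^2\omega^{-2}d\omega=\frac{2\pi}3\sum_{k\leqslant n}\gamma_k^3$. ∎

### 2.3 Exponential sums with monotone steps

We recall the Kusmin–Landau inequality [9]. If the increments of a finite real sequence $(x_k)$ are monotone and lie in $[2\pi j+\delta,2\pi(j+1)-\delta]$, for some $j\in\mathbb Z$ and $\delta\in(0,\pi]$, then $|\sum_ke^{ix_k}|\leqslant\cot(\delta/4)\leqslant4/\delta$.

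**Lemma 2.2.** *Let $\omega>0$ and let $I$ be a non-empty interval.*

**A.** *If $\omega\gamma_k\leqslant\pi$ on $I$, then $|r_I(\omega)|\leqslant C\max_{k\in I}\gamma_k$, with $C$ universal.*

**B.** *If $|\omega\gamma_k-2\pi j|\leqslant\pi$ on $I$ for some integer $j\geqslant1$, there is an interval $J=[a,b]\subset I$ such that*
$$
|J|\,\omega(\gamma_a-\gamma_b)\leqslant1\qquad\text{and}\qquad|r_I(\omega)|\leqslant100\,\gamma_b|J| .
$$

*Proof.* Put $z_k=e^{i\omega\Gamma_k}$.

**A.** The $k$-th term of $r_I(\omega)$ equals $\omega^{-1}B(\omega\gamma_k)(z_k-z_{k-1})$, where $B(x)=x/(e^{ix}-1)+i$. The function $B$ is Lipschitz on $[0,\pi]$, with $B(0)=0$. Since $\gamma$ is monotone, summation by parts gives the claim.

**B.** Let $J$ be a longest subinterval of $I$ satisfying the first inequality (singletons do). Set $L=|J|$ and $\delta=1/(4L)$. Any subinterval $I'\subset I$ splits into three intervals, on which $\omega\gamma_k-2\pi j$ is respectively greater than $\delta$, in $[-\delta,\delta]$, and less than $-\delta$.

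The middle one has at most $L$ elements. Otherwise, since $2\delta(L+1)\leqslant1$, it would contradict the maximality of $J$. The Kusmin–Landau inequality applies to the other two. So $|\sum_{k\in I'}z_{k-1}|\leqslant33L$.

Since $\max_I\gamma\leqslant3\gamma_b$, summation by parts yields $|\sum_{k\in I}\gamma_kz_{k-1}|\leqslant99\gamma_bL$. The integral of $e^{i\omega t}$ contributes at most $2/\omega\leqslant\gamma_b$. ∎

### 2.4 Resonance

Our lower bounds use the Kronecker flow $\Theta_t=\Theta_0+(t,\sqrt2\,t)$ on $(\mathbb R/2\pi\mathbb Z)^2$, with $\Theta_0$ uniform. It is an admissible Feller process. For $\omega=m_1+\sqrt2\,m_2$ with $(m_1,m_2)\in\mathbb Z^2$, set $f_\omega(x)=\sin(m_1x_1+m_2x_2)$.

A *design* is a sequence of deterministic real measures $w_n=\sum_{k=1}^nw_{k,n}\delta_{t_{k,n}}$, with $t_{k,n}\geqslant0$ and $\sum_kw_{k,n}=1$. Given positive numbers $\mathfrak r_n$, put
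$$
T_nf=\mathfrak r_n\sum_{k=1}^nw_{k,n}\,Af(X_{t_{k,n}}). \tag{2.3}
$$

**Lemma 2.3.** *Let $X=\Theta$, and let $\mathcal B$ be a Banach space which is continuously embedded in $\mathcal D(A)$ and contains every $f_\omega$. Assume that $(T_nf)_n$ is tight for every $f\in\mathcal B$. Then*
$$
\mathfrak r_n|\omega\,\widehat{w_n}(\omega)|\leqslant C\|f_\omega\|_{\mathcal B},\qquad n\geqslant1,\ \omega\in\mathbb Z+\sqrt2\,\mathbb Z .
$$
*In particular, when $\mathcal B=\mathcal D(A^{q+1})$ with its graph norm,*
$$
\mathfrak r_n|\omega\,\widehat{w_n}(\omega)|\leqslant C(1+|\omega|)^{q+1},\qquad n\geqslant1,\ \omega\in\mathbb R. \tag{2.4}
$$

*Proof.* Each $T_n$ is continuous from $\mathcal B$ to $L^2(\mathbb P)$. So the sets $\{f:\sup_n\mathbb P(|T_nf|>K)\leqslant1/4\}$, $K\in\mathbb N$, are closed, and they cover $\mathcal B$. By Baire's theorem, one of them contains a ball. Taking differences and rescaling, we find $C$ such that
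$$
\mathbb P(|T_nf|>C\|f\|_{\mathcal B})\leqslant1/2\qquad\text{for all }n\text{ and }f.
$$
For $\omega\neq0$, $|T_nf_\omega|$ has the law of $\mathfrak r_n|\omega\,\widehat{w_n}(\omega)||\cos U|$, with $U$ uniform on $[0,2\pi]$. Since $\mathbb P(|\cos U|>1/2)=2/3$, the first claim follows. The second follows from $\|A^jf_\omega\|_{L^2(\nu)}\leqslant|\omega|^j$ and the density of $\mathbb Z+\sqrt2\,\mathbb Z$. ∎

**Remark 2.1.** If tightness is replaced by boundedness in $L^2$, (2.4) is also forced by a process which converges to equilibrium in total variation.

Let $(\omega_j,\lambda_j)_{j\geqslant1}$ be dense in $\mathbb R\times(0,1)$. In state $(x,j)$, let the angle $x$ rotate at speed $\omega_j$. At rate $\lambda_j$, draw a new uniform angle and an independent new label $j'$, with probability proportional to $2^{-j'}\lambda_{j'}$. This process is regenerative, and its cycle length has a density and a finite mean. So it converges in total variation from every point [2, Chapter VI].

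The function $2^{j/2}e^{ix}\mathbf 1_{\{\text{label}=j\}}$ is a unit eigenfunction of $A$, with eigenvalue $z_j=i\omega_j-\lambda_j$. The uniform boundedness principle gives
$$
\mathfrak r_n^2|z_j|^2\sum_{k,l}w_{k,n}w_{l,n}\,e^{i\omega_j(t_{k,n}-t_{l,n})-\lambda_j|t_{k,n}-t_{l,n}|}\leqslant C(1+|z_j|)^{2q+2}.
$$
Letting $z_j\to i\omega$ yields (2.4).

## 3 Rate of convergence - Smooth test functions

### 3.1 Assumptions on the steps

**Plateau assumption.** Recall that $J=[a,b]$ is a plateau if $|J|(\gamma_a-\gamma_b)\leqslant\gamma_b$. In that case $\gamma_a\leqslant2\gamma_b$. We introduce
$$
\mathcal P_q(\gamma)\quad\equiv\qquad\Pi_{q,n}:=\max_{J\subset[1,n]\text{ plateau}}\ \sum_{k\in J}\gamma_k^{q+1}=O\big(\sqrt{\Gamma_n}\big).
$$

**Decrement assumption.** For regular sequences, it is easier to check that the steps move fast enough:
$$
\mathcal V_q(\gamma)\quad\equiv\qquad\exists c>0,\ \forall n\geqslant1,\quad\gamma_n-\gamma_{n+1}\geqslant c\,\gamma_n^{2q+3}/\Gamma_n .
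$$

The property under study is
$$
\mathcal{CLT}_q(\gamma)\quad\equiv\qquad\forall X\text{ admissible},\ \forall f\in\mathcal D(A^{q+1}),\quad\sqrt{\Gamma_n}\,\nu_n^\gamma(Af)\xrightarrow{law}\mathcal N(0,\sigma^2(f)).
$$

### 3.2 The plateau criterion

**Theorem 3.1.** *Let $\gamma$ be a step sequence.*

**A.** *If $q\geqslant2$ and $\mathcal P_q(\gamma)$ holds, or if $q\geqslant1$ and $\mathcal V_q(\gamma)$ holds, then $\mathcal{CLT}_q(\gamma)$ holds.*

**B.** *Let $q\geqslant1$, and let $\eta$ be weights with $\inf_k\eta_k/\gamma_k>0$ and $H_n=O(\Gamma_n)$. Assume that $\sqrt{\Gamma_n}\,\nu_n^\eta(Af)$ is tight for $X=\Theta$ and every $f\in\mathcal D(A^{q+1})$. Then $\mathcal P_q(\gamma)$ holds.*

*In particular, for $q\geqslant2$, $\mathcal{CLT}_q(\gamma)$ is equivalent to $\mathcal P_q(\gamma)$.*

**Remark 3.1.** Point B covers the trapezoidal and Simpson weights of [11]. For $q\geqslant2$, whenever these weights give the CLT for all processes on $\mathcal D(A^{q+1})$, so do the Riemann weights. For $q=1$, we do not claim that $\mathcal P_1(\gamma)$ is sufficient.

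**Remark 3.2.** The CLTs of this paper also hold from any starting point $x$ such that $\|\delta_xP_t-\nu\|_{TV}\to0$. Indeed, the law of $(X_{\Gamma_k})_{k\geqslant m}$ is within $\|\delta_xP_{\Gamma_m}-\nu\|_{TV}$ of its stationary version, and for fixed $m$ the first $m$ terms are negligible.

*Proof.* **Step 1.** Under either assumption of point A, we show that
$$
\sup_{\omega\geqslant1}\omega^{-q}|r_n(\omega)|\leqslant C\sqrt{\Gamma_n}. \tag{3.1}
$$
Fix $\omega\geqslant1$. Split $[1,n]$ into the intervals
$$
I_0=\{k:\omega\gamma_k\leqslant\pi\},\qquad I_j=\{k:(2j-1)\pi<\omega\gamma_k\leqslant(2j+1)\pi\},\quad j\geqslant1 .
$$
For each non-empty $I_j$ with $j\geqslant1$, let $J_j=[a_j,b_j]$ be given by Lemma 2.2 B. Then
$$
\omega^{-q}|r_n(\omega)|\leqslant C+100\sum_{j\geqslant1}\omega^{-q}\gamma_{b_j}|J_j| .
$$
Since $\omega\gamma_{b_j}\geqslant j\geqslant 1$, the interval $J_j$ is a plateau, and the $j$-th term is at most $j^{-q}\gamma_{b_j}^{q+1}|J_j|\leqslant j^{-q}\Pi_{q,n}$. This proves (3.1) when $q\geqslant2$ and $\mathcal P_q(\gamma)$ holds.

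Assume now $\mathcal V_q(\gamma)$. At most $\omega\gamma_1$ values of $j$ occur, so the terms with $|J_j|=1$ sum to at most $\gamma_1^2$. If $|J_j|\geqslant2$, then
$$
1\geqslant|J_j|\,\omega(\gamma_{a_j}-\gamma_{b_j})\geqslant\frac c2\,|J_j|^2\,\frac{\omega\gamma_{b_j}^{2q+3}}{\Gamma_n}\geqslant\frac{c\,j}{2\Gamma_n}\big(\gamma_{b_j}^{q+1}|J_j|\big)^2 .
$$
The $j$-th term is thus at most $Cj^{-q-1/2}\sqrt{\Gamma_n}$, which is summable for $q\geqslant1$.

**Step 2.** Given $K>0$, choose $k_0$ such that $K\gamma_k\leqslant\pi$ for $k>k_0$. By Lemma 2.2 A, $|r_n(\omega)|\leqslant2\Gamma_{k_0}+C\gamma_1$ for all $n$ and all $|\omega|\leqslant K$.

Apply Lemma 2.1 to $g=Af$ and divide by $\Gamma_n$. The first term tends to zero by the bound just obtained. The second tends to zero by the same bound, (3.1) and dominated convergence. The third tends to zero because $\gamma_n\to0$. Point A follows from (2.2).

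**Step 3.** We prove point B. Let $J=[a,b]\subset[1,n]$ be a plateau, let $J'$ consist of its first $\lceil|J|/8\rceil$ elements, and take $\omega=2\pi/\gamma_b$. By (2.4) and $H_m=O(\Gamma_m)$,
$$
\Big|\sum_{k\leqslant m}\eta_ke^{i\omega\Gamma_{k-1}}\Big|\leqslant C\sqrt{\Gamma_n}\,\gamma_b^{-q},\qquad m\leqslant n .
$$
By difference, a bound of the same form holds for the sum over $J'$. On the other hand, for $k\in J'$,
$$
0\leqslant\omega(\Gamma_{k-1}-\Gamma_{a-1})-2\pi(k-a)\leqslant2\pi\,\frac{|J|}8\,\frac{\gamma_a-\gamma_b}{\gamma_b}\leqslant\frac\pi4 .
$$
So the sum over $J'$ has modulus at least $2^{-1/2}\sum_{k\in J'}\eta_k\geqslant C^{-1}\gamma_b|J|$. Hence $\gamma_b^{q+1}|J|\leqslant C\sqrt{\Gamma_n}$. Since $\gamma_a\leqslant2\gamma_b$, this is $\mathcal P_q(\gamma)$. ∎

### 3.3 The optimal rate

A larger step gives a longer time horizon. But a non-increasing sequence which stays large must have long plateaus. The next result identifies the best compromise.

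**Theorem 3.2.** *Let $q\geqslant1$ and $\mathfrak r_{q,n}^*=\sqrt n\,(\log n)^{-1/(4q+2)}$.*

**A.** *Let $\gamma_n=(\log(n+1))^{-1/(2q+1)}$. For every admissible $X$ and every $f\in\mathcal D(A^{q+1})$,*
$$
\mathfrak r_{q,n}^*\,\nu_n^\gamma(Af)\xrightarrow{law}\mathcal N(0,\sigma^2(f)).
$$

**B.** *Let $\gamma$ be any step sequence, and let $(w_n)$ be any design with $t_{k,n}=\Gamma_{k-1}$. The weights may be signed and may depend on $n$. Assume that $(T_nf)_n$, defined in (2.3), is tight for every admissible $X$ and every $f\in\mathcal D(A^{q+1})$. Then*
$$
\liminf_{n\to\infty}\ \mathfrak r_n/\mathfrak r_{q,n}^*<\infty .
$$

The proof of point B uses only two processes: $\Theta$ and the Ornstein–Uhlenbeck process.

*Proof.* **Step 1.** Set $\alpha=1/(2q+1)$. For the steps of point A,
$$
\Gamma_n\sim n(\log n)^{-\alpha},\qquad\Gamma_n(\gamma_n-\gamma_{n+1})\sim\alpha(\log n)^{-1-2\alpha}\sim\alpha\gamma_n^{2q+3}.
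$$
So $\mathcal V_q(\gamma)$ holds, and Theorem 3.1 gives point A. The remaining steps prove point B.

**Step 2. The horizon must be long.** Let $X$ be the stationary solution of $dX_t=-X_tdt+\sqrt2\,dW_t$, and let $f(x)=-x$, so that $Af(x)=x$. Put $Z=X_0+X_{\Gamma_n}+\int_0^{\Gamma_n}X_sds$. Then $\mathbb E[X_tZ]=2$ for all $t\in[0,\Gamma_n]$, and $\mathbb E[Z^2]=2(2+\Gamma_n)$. The Cauchy–Schwarz inequality gives $\mathbb E|T_nf|^2\geqslant2\mathfrak r_n^2/(2+\Gamma_n)$. Since $T_nf$ is centered Gaussian, tightness implies
$$
\mathfrak r_n^2\leqslant C\,\Gamma_n. \tag{3.2}
$$
If $\gamma_n\log(n+1)$ is bounded, then $\Gamma_n=O(n/\log n)$ and we are done. Otherwise, there are infinitely many $n$ such that
$$
\gamma_k\log(k+1)\leqslant\gamma_n\log(n+1)\qquad\text{for all }k\leqslant n. \tag{3.3}
$$
Fix such an $n\geqslant2$ and set $h=\gamma_n$. By (3.3), $\Gamma_n\leqslant Cnh$, so
$$
\mathfrak r_n^2\leqslant Cnh. \tag{3.4}
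$$

**Step 3. An oscillation which looks constant.** For $F\in\mathcal C_c^\infty(\mathbb R;\mathbb C)$, Fourier inversion and (2.4) give
$$
\mathfrak r_n\Big|\sum_{k=1}^nw_{k,n}F'(\Gamma_{k-1})\Big|\leqslant C\|F\|_*,\qquad\|F\|_*:=\int(1+|\omega|)^{q+1}|\widehat F(\omega)|\,d\omega. \tag{3.5}
$$
Let $I=[a,b]\subset[1,n]$ and $\rho=\gamma_a/h\geqslant1$. We construct $F_I$ such that $F_I'(\Gamma_{k-1})=\mathbf 1_I(k)$ for $1\leqslant k\leqslant n$, and
$$
\|F_I\|_*\leqslant Ch^{-q}\Big((|I|\rho)^{1/4}+\big(|I|(\rho-1)\big)^{1/2}\Big). \tag{3.6}
$$

Put $x_k=\Gamma_{k-1}/h$, so that $x_{k+1}-x_k\geqslant1$ for $k\leqslant n$. Put $c_k=e^{-2\pi ix_k}$ for $k\in I$, and $c_k=0$ otherwise. Fix a smooth $\psi:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Define
$$
G(x)=\sum_{k=a}^{b+1}(c_k-c_{k-1})\psi(x-x_k),\qquad F_I(t)=\frac h{2\pi i}\,e^{2\pi it/h}\,G(t/h).
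$$
The transition intervals $(x_k-1,x_k)$ are disjoint. Hence $|G|\leqslant1$, and $G(x_k)=c_k$, $G'(x_k)=0$ for $1\leqslant k\leqslant n$. This gives the required values of $F_I'$.

The support of $G$ has length at most $1+|I|\rho$. Also, $|c_k-c_{k-1}|\leqslant2\pi\min(1,\rho-1)$ for $a<k\leqslant b$. Therefore
$$
\|G\|_2^2\leqslant D_0:=2|I|\rho,\qquad\|G'\|_2^2+\|G^{(q+2)}\|_2^2\leqslant CD_1,\quad D_1:=1+|I|\min(1,\rho-1)^2 .
$$
Let $\beta=(D_1/D_0)^{1/2}\leqslant1$. We have $(\beta^2+y^2)(1+|y|)^{2q+2}\leqslant C(\beta^2+y^2+y^{2q+4})$. The Cauchy–Schwarz inequality with weight $\beta^2+y^2$ and Plancherel's identity then give
$$
\Big(\int(1+|y|)^{q+1}|\widehat G(y)|\,dy\Big)^2\leqslant\frac C\beta\,(\beta^2D_0+D_1)=2C\sqrt{D_0D_1}.
$$
Since $|\widehat{F_I}(\omega)|=\frac{h^2}{2\pi}|\widehat G(h\omega+2\pi)|$ and $h\leqslant\gamma_1$, we obtain $\|F_I\|_*\leqslant Ch^{-q}(D_0D_1)^{1/4}$. This implies (3.6), because $\rho^{1/4}\min(1,\rho-1)^{1/2}\leqslant C(\rho-1)^{1/2}$.

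**Step 4. Conclusion.** Partition $[1,n]$ into the intervals $I_m=\{k:2^{-m-1}n<k\leqslant2^{-m}n\}$, $0\leqslant m\leqslant\log_2n$. Then $|I_m|\leqslant2^{-m}n$. Let $\rho_m$ be the corresponding ratios. By (3.3), $\rho_m\leqslant C\log n$ for every $m$, and
$$
\rho_m-1\leqslant\frac{2(m+1)}{\log n}\qquad\text{when }2^{m+1}\leqslant\sqrt n .
$$
For the other values of $m$, we have $2^{-m}n<2\sqrt n$. Summing (3.6), the function $F=\sum_mF_{I_m}$ satisfies
$$
\|F\|_*\leqslant Ch^{-q}\Big(\sqrt{n/\log n}+n^{1/4}\sqrt{\log n}\Big)\leqslant Ch^{-q}\sqrt{n/\log n}.
$$
Now $F'=1$ at all $n$ sampling times, and the weights sum to one. So (3.5) gives
$$
\mathfrak r_n^2\leqslant Cnh^{-2q}/\log n .
$$
Multiplying by the $2q$-th power of (3.4), we get $(\mathfrak r_n^2/n)^{2q+1}\leqslant C/\log n$. This holds for infinitely many $n$, with the same $C$. ∎

### 3.4 Examples

**Power steps.** Let $\gamma_n=n^{-\xi}$, $\xi\in(0,1)$. Then $\gamma_n-\gamma_{n+1}\sim\xi n^{-1-\xi}$, while $\gamma_n^5/\Gamma_n$ is of order $n^{-1-4\xi}$. So $\mathcal V_1(\gamma)$ holds, and Riemann sums satisfy the centered CLT on $\mathcal D(A^2)$ with rate $n^{(1-\xi)/2}$. For this regularity, (1.3) requires $\xi>1/3$.

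**Staircase steps.** Let $\gamma_n=2^{-\xi\lceil\log_2n\rceil}$, which is of the same order $n^{-\xi}$. Dyadic blocks are plateaus, so
$$
C^{-1}n^{1-(q+1)\xi}\leqslant\Pi_{q,n}\leqslant\sum_{k\leqslant n}\gamma_k^{q+1}.
$$
For $q\geqslant2$, $\mathcal{CLT}_q(\gamma)$ thus holds if and only if $\xi\geqslant1/(2q+1)$. The best rate in this family is exactly $n^{q/(2q+1)}$.

**Logarithmic steps.** Let $\gamma_n=(\log(n+1))^{-\xi}$, $\xi>0$, and $q\geqslant1$. If $\xi\geqslant1/(2q+1)$, then $\mathcal V_q(\gamma)$ holds, and hence so does $\mathcal{CLT}_q(\gamma)$. Otherwise $\mathcal{CLT}_q(\gamma)$ fails, by Theorem 3.2 B.

## 4 Rate of convergence - Logarithmic regularity

**Presentation of the main result.** For $g\in L^2(\nu)$, set
$$
\varpi_g(t)=\langle g,g-P_tg\rangle_\nu=\tfrac12\,\mathbb E|g(X_t)-g(X_0)|^2=\int(1-\cos\omega t)\,\mu_g(d\omega).
$$
For $\theta\in[0,1)$, let
$$
\mathcal B_\theta=\big\{f\in\mathcal D(A):\ \varpi_{Af}(t)=o(|\log t|^{-\theta})\text{ as }t\to0\big\}.
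$$
This is a Banach space for the norm
$$
\|f\|_{L^2(\nu)}+\|Af\|_{L^2(\nu)}+\sup_{0<t\leqslant1/2}|\log t|^{\theta/2}\varpi_{Af}(t)^{1/2}.
$$
By strong continuity, $\mathcal B_0=\mathcal D(A)$.

**Theorem 4.1.**

**A.** *Let $\theta\in(0,1)$. There is a strictly decreasing step sequence $\gamma_n\sim n^{\theta-1}$ such that, for every admissible $X$ and every $f\in\mathcal B_\theta$,*
$$
\theta^{-1/2}\,n^{\theta/2}\,\nu_n^\gamma(Af)\xrightarrow{law}\mathcal N(0,\sigma^2(f)).
$$

**B.** *Let $\theta\in[0,1)$, and let $(w_n)$ be any design with non-negative weights and arbitrary times $t_{k,n}$. If $(T_nf)_n$ is tight for $X=\Theta$ and every $f\in\mathcal B_\theta$, then $\mathfrak r_n=O(n^{\theta/2})$.*

**Remark 4.1.** The case $\theta=0$ of point B shows that (1.1) has no such discretization on its full domain. By point A, on the other hand, a bound $\varpi_{Af}(t)=O(t^s)$, with $s>0$ arbitrarily small, allows every rate $n^{1/2-\varepsilon}$ with $\varepsilon\in(0,1/2)$. The steps of point A depend on neither $X$ nor $f$. They are obtained by the probabilistic method and are not explicit.

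### 4.1 Decreasing steps with square root cancellation

We use two standard inequalities.

- *Van der Corput* [6, Theorem 2.2]. If $c\lambda\leqslant|F''|\leqslant c'\lambda$ on a real interval of length at most $L$, with $\lambda\leqslant1\leqslant L$, then the sum of $e^{iF(k)}$ over its integers is $O_{c,c'}(L\lambda^{1/2}+\lambda^{-1/2})$.
- *McDiarmid* [8]. If $Z$ is a real function of independent variables, and changing the $p$-th variable changes $Z$ by at most $d_p$, then $\mathbb P(|Z-\mathbb EZ|>x)\leqslant2\exp(-2x^2/\sum_pd_p^2)$.

**Proposition 4.1.** *Let $\theta\in(0,1)$, $\xi=1-\theta$ and $\epsilon=\xi/4$. There is a strictly decreasing step sequence $\gamma_n\sim n^{-\xi}$ with the following property. For every large enough power of two $N$, every interval $I=[N+1,m]$ with $m\leqslant2N$, and every $\omega\in\mathbb R$,*
$$
|r_I(\omega)|^2\leqslant CN^{1-2\xi}\Big(N^{3\epsilon}+\min\big(N,\log(1+|\omega|)\big)\Big). \tag{4.1}
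$$

*Proof.* Constants below do not depend on $N$.

**Step 1. A random concave function.** Let $\Phi_0(x)=x^\theta/\theta$. Fix a smooth $\chi$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Let $N_0$ be a large power of two, and put $\Phi=\Phi_0$ on $[0,N_0]$. For each power of two $N\geqslant N_0$ and $x\in[N,2N]$, put
$$
\Phi(x)=\Phi_0(x)+N^{-1-\xi-\epsilon}\sum_{\ell}\ \sum_{N/\ell<p<2N/\ell}\ell^2\,U_{\ell,p}\,\chi(x/\ell-p).
$$
Here $\ell$ runs over the powers of two in $[1,N]$, and $p$ over integers. The $U_{\ell,p}$ are independent, with a common $\mathcal C^\infty$ density supported in $[-1,1]$.

Each bump is supported in $[N,2N]$, so $\Phi$ is smooth on $(0,\infty)$. At a given point, at most two bumps of each scale are non-zero. For every realization, on $[N,2N]$,
$$
|\Phi'-\Phi_0'|\leqslant CN^{-\xi-\epsilon},\qquad|\Phi''-\Phi_0''|\leqslant CN^{-1-\xi-\epsilon}\log N .
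$$
For $N_0$ large, $\Phi$ is thus increasing and strictly concave, and $-\Phi''$ is comparable to $N^{-1-\xi}$ on $[N,2N]$. Set $\Gamma_n=\Phi(n)$. The steps are strictly decreasing and $\gamma_n\sim n^{-\xi}$. Moreover, $\gamma_k\leqslant\Phi'(N)=N^{-\xi}$ for $k>N$.

**Step 2. Choice of a scale.** Fix $N$ and $\omega\geqslant N^\xi$, and put $\lambda=\omega N^{-1-\xi}\geqslant1/N$.

- If $\lambda\leqslant N^{2\epsilon}$, let $\kappa=N^{2\epsilon}$, and let $\ell$ be the largest power of two not exceeding $\max(1/\lambda,N^{2\epsilon})$.
- If $\lambda>N^{2\epsilon}$, let $\kappa=\ell=1$.

In both cases $\ell\leqslant N$ and $\lambda\ell^2\geqslant N^{2\epsilon}/4$. Moreover, for every realization and every interval $J\subset[N,2N]$ with $|J|\leqslant2\ell+1$,
$$
\Big|\sum_{k\in J}e^{i\omega\Phi(k)}\Big|\leqslant C\sqrt{\ell\kappa}. \tag{4.2}
$$
If $1/\lambda\geqslant N^{2\epsilon}$, this is van der Corput's inequality, since $\lambda$ is then comparable to $1/\ell$. Otherwise $\ell\leqslant\kappa$, and the trivial bound suffices.

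**Step 3. Concentration.** For $N\leqslant m<2N$, let $S_m(\omega)=\sum_{k=N}^me^{i\omega\Phi(k)}$. We condition on the variables of all scales other than $\ell$.

Let $N+\ell\leqslant k\leqslant2N-\ell$, and let $p$ be an integer nearest to $k/\ell$. This $p$ occurs in the definition of $\Phi$, and $\chi(k/\ell-p)=1$. Integrating first in $U_{\ell,p}$, we see that the conditional mean of $e^{i\omega\Phi(k)}$ has modulus at most
$$
|\mathbb Ee^{iyU_{\ell,p}}|,\qquad y=\lambda\ell^2N^{-\epsilon}\geqslant N^\epsilon/4 .
$$
Since the density is smooth with compact support, this is at most $C/N$. The remaining indices form at most two intervals to which (4.2) applies. So the conditional mean of $S_m(\omega)$ has modulus at most $C\sqrt{N\kappa}$.

There are at most $N/\ell$ variables of scale $\ell$. Changing one of them affects only an interval of at most $2\ell+1$ indices. By (4.2), it changes $S_m(\omega)$ by at most $C\sqrt{\ell\kappa}$. McDiarmid's inequality, applied to the real and imaginary parts, gives a constant $K$ such that
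$$
\mathbb P\Big(|S_m(\omega)|>K\sqrt{N\kappa\log(N+\omega)}\Big)\leqslant4(N+\omega)^{-5}.
$$

Sum this bound over $m$ and over $\omega\in N^\xi+N^{-2}\mathbb N$. The total is at most $C/N$, which is less than $1$ for $N_0$ large. For each $N$, we fix a realization which avoids all these events.

We have $\kappa\log(N+\omega)\leqslant C(N^{3\epsilon}+\log\omega)$, because $\omega\leqslant N^3$ whenever $\kappa\neq1$. We also have $|S_m'(\omega)|\leqslant N\Phi(2N)\leqslant CN^2$. Hence
$$
|S_m(\omega)|^2\leqslant CN(N^{3\epsilon}+\log\omega)\qquad\text{for all }\omega\geqslant N^\xi\text{ and }N\leqslant m<2N .
$$

**Step 4. Conclusion.** For $\omega\geqslant N^\xi$, summation by parts gives $|r_I(\omega)|\leqslant N^{-\xi}\max_m|S_m(\omega)|+2/\omega$. For $0<\omega<N^\xi$, Lemma 2.2 A gives $|r_I(\omega)|\leqslant CN^{-\xi}$. In all cases, $|r_I(\omega)|\leqslant2N^{1-\xi}$. Together, these bounds prove (4.1). ∎

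### 4.2 Proof of Theorem 4.1

**Proof of point A.** Take the steps of Proposition 4.1. Let $f\in\mathcal B_\theta$ and $g=Af$. Since $1-\sin(x)/x\geqslant1/2$ for $|x|\geqslant2$,
$$
\mu_g(|\omega|\geqslant2/\delta)\leqslant\frac2\delta\int_0^\delta\varpi_g(t)\,dt=o(|\log\delta|^{-\theta})\qquad\text{as }\delta\to0 .
$$
As $\theta<1$, it follows that
$$
\int\min\big(N,\log(1+|\omega|)\big)\,\mu_g(d\omega)=\int_0^N\mu_g\big(\log(1+|\omega|)>u\big)\,du=o(N^{\xi}).
$$
Integrate (4.1) against $\mu_g$, and recall that $3\epsilon<\xi$. We obtain
$$
\mathbb E|R_I(g)|^2=o(N^{1-\xi})=o(N^\theta),
$$
uniformly over the intervals $I=[N+1,m]$ with $m\leqslant2N$.

Apart from a fixed initial segment, $[1,n]$ is a disjoint union of such intervals, one for each large enough power of two $N<n$. Minkowski's inequality and a geometric summation give $\|R_n(g)\|_{L^2(\mathbb P)}=o(n^{\theta/2})$. Since $\Gamma_n\sim n^\theta/\theta$, we conclude by (2.2).

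**Proof of point B.** For an integer $\omega\geqslant1$, we have $\varpi_{Af_\omega}(t)^{1/2}\leqslant\omega\min(2,\omega t)$. Therefore
$$
\|f_\omega\|_{\mathcal B_\theta}\leqslant C\,\omega\,(1+\log\omega)^{\theta/2}.
$$
By Lemma 2.3, $\mathfrak r_n|\widehat{w_n}(\omega)|\leqslant C(1+\log\omega)^{\theta/2}$.

Dirichlet's simultaneous approximation theorem provides an integer $\omega\in[1,6^n]$ such that each $\omega t_{k,n}/2\pi$, $1\leqslant k\leqslant n$, is within $1/6$ of an integer. Then $\cos(\omega t_{k,n})\geqslant1/2$ for every $k$. The weights are non-negative and sum to one, so $|\widehat{w_n}(\omega)|\geqslant1/2$. Hence $\mathfrak r_n\leqslant Cn^{\theta/2}$. ∎
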